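\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\mb}{\mathbf}
\newcommand{\bs}{\boldsymbol}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\tY}{\widetilde{\mathbf Y}}
\newcommand{\tE}{\widetilde{\mathbf E}}
\newcommand{\tX}{\widetilde{\mathbf X}}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\hB}{\widehat{\mathbf B}}
\newcommand{\hC}{\widehat{\mathbf C}}
\newcommand{\hS}{\widehat{\boldsymbol\Sigma}}
\newcommand{\Dl}{\Delta_{\mathrm{loc}}}
\newcommand{\De}{\Delta_{\mathrm{ent}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\RSS}{RSS}

\title{Sharp Thresholds for the Oracle Property in Heterogeneous Reduced-Rank Regression with Nearly as Many Covariates as Subjects}
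\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multivariate regression with latent subgroup intercepts and a low-rank coefficient matrix. Wu, Zhang, Li and Zheng showed that the oracle estimator is one of the local minimizers of a rank-constrained fusion criterion when the numbers $p$ of covariates and $q$ of responses are small relative to the sample size $n$. For Gaussian covariates and errors, we determine when the oracle estimator can be found from the data. We allow every $q$, every rank, an unknown bounded number of subgroups, and every $p$ with $n-p\gg\sqrt n$. The critical squared separation is the larger of two explicit quantities, each with a sharp constant. One is the cutoff for Gaussian mixtures multiplied by $n/(n-p)$. The other is exponential in $n/(n-p)$, depends on the entropy of the subgroup proportions, and takes over when $n-p$ is of order $n/\ln\ln n$. Above the threshold, a minimum-entropy procedure returns the oracle local minimizer with probability tending to one. Below it, the worst-case success probability of every procedure tends to zero. When $p$ is proportional to $n$ and $q=o(n)$, we also find exactly how much the low-rank structure helps: the covariates cost information only along the row space of the coefficient matrix.
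\end{abstract}

\noindent\textbf{\textit{Keywords---}} Exact recovery; Minimum entropy; Oracle property; Phase transition; Reduced-rank regression; Subgroup analysis

\section{Introduction}

Patients, customers and biological samples often fall into subgroups that are not recorded in the data. These subgroups may become visible only after the responses have been adjusted for covariates, and the number of covariates can be close to the number of subjects. Adjustment then removes much of the subgroup signal along with the covariate effects. It is therefore important to know how far apart the subgroups must be for an analyst to do as well as if the memberships had been observed.

A widely used approach is the concave pairwise fusion of \citet{MH}, which gives each subject an intercept and penalizes the differences by SCAD \citep{FL} or MCP \citep{Zh}. For multivariate responses, \citet{Wu} combined it with reduced-rank regression \citep{An,Iz}. Their main result, Theorem~2, says that with probability tending to one the oracle estimator, which uses the true subgroups, is a local minimizer of their criterion. Their analysis requires the smallest of the $K$ subgroups to be much larger than $\sigma^2\{(p+q-r)(r+K)+qK+\ln n\}$, where $r$ is the rank and $\sigma$ the noise level. For fixed $\sigma$ this forces $p+q=o(n)$. The theorem also does not say which local minimizer is the oracle. \citet{SST} pointed out that local results of this kind hold even at separations where no estimator can recover the subgroups.

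Without covariates, the separation needed for recovery is known. \citet{Nd} found the sharp cutoff for a symmetric two-component Gaussian mixture in any dimension. \citet{CY21} treated several components of equal size, and \citet{CY26} treated unequal sizes. A second related problem is the recovery of a discrete vector with a known alphabet from random linear measurements with a scalar response. Sharp logarithmic thresholds for binary vectors are given by \citet{HL} and \citet{Pa} when the number of measurements exceeds half the number of unknowns. Thresholds that balance entropy against channel capacity appear in sparse regression \citep{AT,RXZ}. Our problem has features of both. The covariates leave only $n-p-1$ measurements of $n$ labels, while the alphabet is an unknown set of points in $\mathbb R^q$.

This paper makes three contributions. First, we construct an estimator that equals the oracle estimator, and is a local minimizer of the criterion of \citet{Wu}, with probability tending to one. The only restriction on the dimensions is $n-p\gg\sqrt n$. Second, we show that the separation it needs is optimal, including the constant. For example, with $K$ equal subgroups and $q=o(n\ln n)$, the critical squared separation is asymptotic to
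\begin{equation}\label{simple}
\sigma^2\max\left\{\frac{8n\ln n}{n-p},\ \frac{12}{K^2-1}\,K^{2n/(n-p)}\right\}.
\end{equation}
The second term has no counterpart in the mixture cutoffs above. We obtain it for all $q$ and for unequal sizes. Third, for $p$ proportional to $n$ we find the sharp threshold as a function of the row space of the coefficient matrix. It shows that using the low-rank structure can reduce the required squared separation by the full factor $n/(n-p)$. The price of these results is that we assume Gaussian covariates and errors, and that our estimators use exhaustive search.

Section~\ref{method} describes the model and the estimators. Section~\ref{theory} states the results, and Section~\ref{disc} discusses their limits. The theorems are proved in Appendix~A and the supporting lemmas in Appendix~B.

\section{Heterogeneity and reduced-rank learning with many covariates}\label{method}

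\subsection{Model setting}

Subject $i$ has an unknown label $z_i\in\{1,\dots,K\}$, and
\begin{equation}\label{model}
\mb Y=\mb W\mb C+\mb X\mb B+\mb E,\qquad \rank(\mb B)\le r.
\end{equation}
Here $\mb Y$ is $n\times q$, $\mb X$ is $n\times p$ with centered columns, and $\mb W=\mb W_z$ is the $n\times K$ indicator matrix of $z$. The rows $\mb c_1,\dots,\mb c_K$ of $\mb C$ are the distinct subgroup intercepts, and $b_n=\min_{k\ne l}\|\mb c_k-\mb c_l\|$. We write $z'\equiv z$ if two labelings give the same partition. The criterion of \citet{Wu} is
\begin{equation}\label{fusion}
Q(\mb A,\mb B)=\tfrac12\|\mb Y-\mb A-\mb X\mb B\|_F^2+\sum_{i<j}p_\gamma(\|\mb a_i-\mb a_j\|,\lambda),\qquad \rank(\mb B)\le r,
\end{equation}
where $\mb a_i$ is row $i$ of $\mb A$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\mb P_S$ is the orthogonal projection onto a subspace $S$, or onto the column space if $S$ is a matrix. Put
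\[
m=n-p-1,\qquad \kappa=n/m.
\]
Let the columns of $\mb N\in\mathbb R^{n\times m}$ be an orthonormal basis of $\col(\mb 1,\mb X)^\perp$. Then
\[
\tY=\mb N^\top\mb Y=\mb M+\tE,\qquad \mb M=\mb N^\top\mb W\mb C,\quad \tE=\mb N^\top\mb E,
\]
does not involve $\mb B$. For a labeling $z'$, let $\cM(z')=\col(\mb W_{z'})\cap\mb 1^\perp$ and $S(z')=\mb N^\top\cM(z')$. Let $\cH(z')$ be the entropy, in nats, of the label frequencies of $z'$. The columns of $\mb M$ lie in $S(z)$.

\subsection{Minimum-entropy estimation}\label{steps}

The procedure uses $\sigma$ and an upper bound $\bar K$ on $K$.

\emph{Step 1.} Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $\mb T=\tY\tY^\top$, with orthonormal eigenvectors $\mb u_j$. Put
\[
\alpha_j=\{\mu_j-\sigma^2(\sqrt q+2\sqrt m)^2\}_+\big/\sqrt{\mu_j},
\]
with $0/0=0$. Call $z'\in\{1,\dots,\bar K\}^n$ \emph{feasible} if
\[
\max_j\ \alpha_j\dist\{\mb u_j,S(z')\}\le\rho:=\sigma(\sqrt m+m^{1/4}).
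\]
Let $\tilde z$ be a feasible labeling with the smallest entropy.

\emph{Step 2.} Put $h_0=n/(\kappa^2\ln\ln n)$. Keep the labels that $\tilde z$ gives to more than $h_0$ subjects, and let $\widehat K$ be their number. A \emph{candidate} is a labeling that uses only these labels and differs from $\tilde z$ in at most $h_0$ places. Let $\hat z$ be a candidate minimizing
\[
\RSS(z')=\|(\mb I-\mb P_{S(z')})\tY\|_F^2.
\]

\emph{Step 3.} Let $(\hA,\hB)$ minimize $\|\mb Y-\mb A-\mb X\mb B\|_F^2$ subject to $\rank(\mb B)\le r$ and to $\mb a_i=\mb a_j$ whenever $\hat z_i=\hat z_j$.

If a search set is empty, the constant labeling is returned. Choosing the labeling of least entropy is the universal decoding rule of \citet{Cs}; see \citet{JP} for its use in compressed sensing. Testing a subspace against the noise level follows \citet{AT}, and refining a rough initial clustering is a standard strategy \citep{GZ}. The weights $\alpha_j$ are what make the test sharp for every $q$ and every arrangement of the intercepts.

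\subsection{A refinement that uses the low-rank structure}\label{refine}

Steps 1 and 2 discard $\mb P_{\mb X}\mb Y$. This part of the data is still informative in response directions that $\mb B$ does not affect. When $q=o(p)$, draw an orthonormal basis $\mb O=(\mb O_1,\mb O_2)$ of $\col(\mb X)$ uniformly at random, where $\mb O_1$ has $p_1=\lceil\sqrt{pq}\,\rceil$ columns and $\mb O_2$ has $p_2=p-p_1$. Let $\bar{\mb A}=\mb W_{\hat z}\bar{\mb C}$ be the matrix with columns in $\cM(\hat z)$ such that $\mb N^\top\bar{\mb A}=\mb P_{S(\hat z)}\tY$. Put
\[
\hS=p_1^{-1}(\mb Y-\bar{\mb A})^\top\mb O_1\mb O_1^\top(\mb Y-\bar{\mb A}).
\]
The refined labeling $\check z$ is a candidate minimizing
\begin{equation}\label{refined}
\sigma^{-2}\RSS(z')+R(z'),\qquad R(z')=\|\mb O_2^\top(\mb Y-\mb W_{z'}\bar{\mb C})\hS^{-1/2}\|_F^2.
\end{equation}
Step 3 is then applied to $\check z$. Weighting by an estimated covariance is familiar from anisotropic mixtures \citep{CZ}. Here it is applied only inside $\col(\mb X)$.

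\section{Theoretical properties}\label{theory}

All parameters may depend on $n$, and limits are taken as $n\to\infty$. The labels $z$ and the matrix $\mb C$ are nonrandom. Unless we say otherwise, $\mb B$ may be any function of $\mb X$ with rank at most $r$, as in an analysis conditional on the design.

\begin{definition}[Subgroup constants]
Let $n_k$ be the size of subgroup $k$ and $\pi_k=n_k/n$. Define
\[
\omega=\max_{k\ne l}(\pi_k^{-1}+\pi_l^{-1}),\qquad \cH=-\sum_k\pi_k\ln\pi_k,\qquad v=\min_{t}\sum_{k<l}\pi_k\pi_l(t_k-t_l)^2,
\]
where $t$ ranges over the permutations of $(1,\dots,K)$. Put $\Lambda=\exp(2\kappa\cH)$.
\end{definition}

\begin{definition}[Thresholds]
Let $\Delta_*=\max(\Dl,\De)$, where
\[
\Dl^2=4\sigma^2\kappa\ln n\left(1+\sqrt{1+\frac{\omega q}{2n\ln n}}\right),\qquad
\De^2=\frac{\sigma^2\Lambda}{2v}\left(1+\sqrt{1+\frac{4q}{m\Lambda}}\right).
\]
\end{definition}

\begin{condition}\label{c1}
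The penalty $p_\gamma$ is MCP or SCAD with fixed $\gamma$.
\end{condition}
\begin{condition}\label{c2}
The entries of $\mb E$ are independent $N(0,\sigma^2)$ variables, independent of $\mb X$.
\end{condition}
\begin{condition}\label{c3}
Before centering, the rows of $\mb X$ are independent and identically distributed Gaussian vectors with a positive definite covariance $\bs\Sigma_X$. Moreover, $p\ge1$ and $m/\sqrt n\to\infty$.
\end{condition}
\begin{condition}\label{c4}
For constants $\bar K$ and $c_0>0$, we have $2\le K\le\bar K$ and $\min_k\pi_k\ge c_0$.
\end{condition}

Conditions~\ref{c2} and~\ref{c3} are more specific about distributions than those of \citet{Wu}, who allow fixed designs and sub-Gaussian errors. They place no restriction on $q$, on $r\ge1$, on the conditioning of $\bs\Sigma_X$, or on the largest distance between intercepts.

\begin{definition}[Oracle estimator]
The oracle estimator $(\hA^{or},\hB^{or})$ is the result of Step 3 with the true labeling $z$ in place of $\hat z$.
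\end{definition}

\begin{theorem}\label{t1}
Assume Conditions~\ref{c1}--\ref{c4}, and let $b_n^2\ge(1+\epsilon)\Delta_*^2$ for a fixed $\epsilon>0$. With probability tending to one,
\[
\widehat K=K,\qquad \hat z\equiv z,\qquad (\hA,\hB)=(\hA^{or},\hB^{or}),
\]
and $(\hA,\hB)$ is a local minimizer of \eqref{fusion} with $\lambda=\sigma(\sqrt n+\sqrt q)\ln n/n$.
\end{theorem}

Theorem~\ref{t1} gives the conclusion of Theorem~2 of \citet{Wu} without their dimension condition, and it identifies the local minimizer from the data. The rank enters only in Step 3. The separation is larger than theirs, but the next theorem shows that it cannot be reduced.

\begin{theorem}\label{t2}
Assume Conditions~\ref{c2}--\ref{c4} and fix $\epsilon\in(0,1)$. Consider any sequence of procedures, which may use $\sigma$, $K$ and $n_1,\dots,n_K$. There are parameters with these subgroup sizes, with $b_n^2\ge(1-\epsilon)\Delta_*^2$ and $\rank(\mb B)\le1$, under which the probability of recovering the partition tends to zero. The same holds for the probability of returning the oracle estimator. If $q=o(n\ln n)$, then $\mb B$ can be chosen nonrandom.
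\end{theorem}

The two thresholds reflect different obstacles. Below $\Dl$, exchanging the labels of some two subjects increases the likelihood. When $p=o(n)$, we have $\Delta_*=\Dl$ for large $n$, and this is asymptotically the cutoff of \citet{CY21,CY26} for the minimum separation. Those papers have no covariates, but they use polynomial-time methods and let $K$ grow. Below $\De$, the $m$ residual degrees of freedom cannot carry the $n\cH$ nats needed to specify the partition. The hardest intercepts are then equally spaced on a line, which explains the constant $v$.

The two regimes meet at $\kappa=\{1+o(1)\}\ln\ln n/(2\cH)$. For equal sizes, $\omega=2K$, $\cH=\ln K$ and $v=(K^2-1)/12$, which gives \eqref{simple}.

Theorem~\ref{t2} also shows that rank one is as hard as full rank in the worst case. The benefit of low rank depends on the position of the row space.

\begin{theorem}\label{t3}
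Assume Conditions~\ref{c1}--\ref{c4}, $p/n\to\vartheta\in(0,1)$ and $q=o(n)$. Fix $\epsilon\in(0,1)$. For a subspace $\cV\subset\mathbb R^q$ of dimension at most $r$, put
\[
D_n^2=\min_{k\ne l}\left\{\|\mb c_k-\mb c_l\|^2-\vartheta\|\mb P_\cV(\mb c_k-\mb c_l)\|^2\right\}.
\]
\begin{enumerate}
\item[(a)] Suppose $D_n^2\ge(1+\epsilon)8\sigma^2\ln n$ and $\mb B$ is nonrandom with rows in $\cV$. Then the conclusions of Theorem~\ref{t1} hold for $\check z$ and its refit.
\item[(b)] Suppose $D_n^2\le(1-\epsilon)8\sigma^2\ln n$. For any sequence of procedures, which may use $\mb C$ and $\cV$, there are a labeling with the given sizes and a nonrandom $\mb B$ with rows in $\cV$ under which the probability of recovering the partition tends to zero.
\end{enumerate}
\end{theorem}

The labeling $\check z$ uses neither $\cV$ nor $r$, and part (a) needs no condition on the singular values of $\mb B$. If the intercept differences are orthogonal to $\cV$, the threshold for $b_n^2$ is $8\sigma^2\ln n$, as if there were no covariates.

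By contrast, consider a procedure that sees $\mb Y$ only through $(\mb I-\mb P_{\mb X})\mb Y$, such as minimization of \eqref{fusion} without the rank constraint. The law of its estimated partition does not depend on $\mb B$. Part (b), with $\cV$ spanned by the shortest intercept difference, shows that it needs $b_n^2\ge\{8-o(1)\}\sigma^2\ln n/(1-\vartheta)$, whatever the true $\mb B$ is.

\section{Discussion}\label{disc}

We have found the separation at which the oracle estimator in model \eqref{model} becomes attainable, for almost every number of covariates below $n$. The results are information-theoretic. We do not show that the algorithm of \citet{Wu}, or any polynomial-time algorithm, reaches this local minimizer. Even for binary labels with known intercepts, the analysis of the box relaxation needs more than $n/2$ measurements \citep{HL}, so a computational gap for large $p/n$ is plausible.

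Other questions also remain. Our proofs use the rotational invariance of the design, and the procedure uses $\sigma$. We have not treated $n-p=O(\sqrt n)$ or growing $K$. It would also be useful to extend Theorem~\ref{t3} to $p/n\to1$, where the row space should affect the entropy threshold as well.

\section*{Appendix A: Proofs of Theorems \ref{t1}--\ref{t3}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

By scaling we take $\sigma=1$. The positive constants $c,C$ may change from line to line, and ``w.h.p.'' means with probability tending to one. Terms written $o(1)$ are uniform over the labelings under consideration. A \emph{Haar frame} is a uniformly distributed matrix with orthonormal columns. The procedures do not depend on the choice of the basis $\mb N$. By Condition~\ref{c3} we may therefore take $\mb N$ to be a Haar frame in $\mb 1^\perp$, and $\tE$ is then standard Gaussian and independent of $\mb N$.

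We use freely that the singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+t$ of $\sqrt a$ with probability at least $1-2e^{-t^2/2}$. The quantities $\omega$, $v$ and $\cH$ are bounded above and away from zero. Also $\kappa=o(m)$ and $\ln n=o(m)$.

Put $\Psi(x)=x^2/(x+q/m)$. For $t\ge1$ we have $t\Psi(x)\le\Psi(tx)\le t^2\Psi(x)$. The thresholds solve
\begin{equation}\label{solve}
\omega\Psi(\Dl^2/\omega)=8\kappa\ln n,\qquad \Psi(v\De^2)=\Lambda.
\end{equation}

\medskip
\noindent\textbf{Proof of Theorem~\ref{t1}.}
Put $\Delta^2=(1+\epsilon)\Delta_*^2$, $V=\max(\kappa\ln n,\Lambda)$ and $S=S(z)$. By \eqref{solve},
\begin{equation}\label{snr}
b_n\ge\Delta,\qquad \Psi(\Delta^2)\ge cV\to\infty.
\end{equation}
Call $z'$ a \emph{competitor} if it is feasible and $\cH(z')\le\cH$. By Lemma~\ref{spec}(a), w.h.p.\ $z$ is feasible, and then $\tilde z$ is a competitor.

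\smallskip
\emph{Part 1. An inequality for competitors.}
For a labeling $z'$, let $n_{ka}=\#\{i:z_i=k,\ z_i'=a\}$ and $n_a'=\sum_kn_{ka}$. Sums over $a$ omit empty groups. Conditional entropies refer to the distribution $(n_{ka}/n)$. Define
\[
\eta=\frac1n\sum_a\Big(n_a'-\max_kn_{ka}\Big),\qquad w_{kl}=\sum_a\frac{n_{ka}n_{la}}{n_a'}.
\]
If $\mb x\in\mathbb R^n$ takes the value $x(k)$ on subgroup $k$, the formula for a within-group sum of squares gives
\begin{equation}\label{lap}
\dist^2\{\mb x,\col(\mb W_{z'})\}=\sum_{k<l}w_{kl}\{x(k)-x(l)\}^2.
\end{equation}
Moreover, $\sum_{k<l}w_{kl}=\sum_a(n_a'^2-\sum_kn_{ka}^2)/(2n_a')\ge n\eta/2$.

For $j<K$, define $\mb x_j\in\cM(z)$ by $\mb N^\top\mb x_j=\alpha_j\mb P_S\mb u_j$. For $k\ne l$, let $\mb f\in S$ satisfy $\mb f^\top\mb N^\top\mb x=x(k)-x(l)$ for all $\mb x\in\cM(z)$. By Lemma~\ref{proj}(a), w.h.p.\ $\|\mb f\|^2=\{1+o(1)\}\kappa(n_k^{-1}+n_l^{-1})\asymp1/m$. Also $\mb M^\top\mb f=\mb c_k-\mb c_l$. Lemma~\ref{spec}(b), applied to $\mb f/\|\mb f\|$, and \eqref{snr} give
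\[
\sum_j\{x_j(k)-x_j(l)\}^2=\sum_j\alpha_j^2(\mb u_j^\top\mb f)^2\ge cV.
\]
Since the $\mb x_j$ are centered, \eqref{lap} shows that w.h.p., for all $z'$,
\begin{equation}\label{far}
\sum_j\dist^2\{\mb x_j,\cM(z')\}\ge cVn\eta.
\end{equation}

If $\cH(z')\le\cH$, then $\cH(z'\mid z)\le\cH(z\mid z')$. At most $\exp\{n\cH(z'\mid z)\}$ labelings share a table $(n_{ka})$, and there are at most $(n+1)^{\bar K^2}$ tables. Apply Lemma~\ref{proj}(b) to $\cM(z)+\cM(z')$ with
\[
t=(2C)^{-1}\exp\{-n\cH(z\mid z')/(m-2\bar K)\},
\]
where $C$ is the constant of that lemma. The failure probabilities sum to at most $(n+1)^{\bar K^2}2^{-(m-2\bar K)}\to0$. Since $n/(m-2\bar K)=\kappa+o(1)$, w.h.p.\ every $z'$ with $\cH(z')\le\cH$ satisfies
\[
\kappa\|\mb N^\top\mb x\|^2\ge c\,e^{-2\kappa\cH(z\mid z')}\|\mb x\|^2\qquad\text{for all }\mb x\in\cM(z)+\cM(z').
\]
If $z$ and $z'$ are both feasible, then $\dist\{\mb N^\top\mb x_j,S(z')\}\le2\rho$. Hence $\dist^2\{\mb x_j,\cM(z')\}\le Cn\,e^{2\kappa\cH(z\mid z')}$. With \eqref{far}, we find that w.h.p.\ every competitor satisfies
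\begin{equation}\label{key}
V\eta\le C\Lambda^{\cH(z\mid z')/\cH}\le CV^{\cH(z\mid z')/\cH}.
\end{equation}

\smallskip
\emph{Part 2. A dichotomy.}
Fano's inequality gives $\cH(z\mid z')\le\eta\ln(e\bar K/\eta)$. Put $\delta_n=(\ln V)^{-1/2}$. Suppose a competitor has $\cH(z\mid z')\le(1-\delta_n)\cH$. Then \eqref{key} gives $\eta\le C\exp(-\sqrt{\ln V})$, so $\cH(z\mid z')\ln V\to0$. A second use of \eqref{key} gives
\begin{equation}\label{close}
\eta\le C/V,\qquad \cH(z'\mid z)\le\cH(z\mid z')\le C\ln V/V.
\end{equation}
Call $z'$ \emph{remote} if $\cH(z\mid z')>(1-\delta_n)\cH$. A remote labeling has $\eta\ge c$ by Fano's inequality. So on the event \eqref{key}, a remote competitor can exist only if $V\le C\Lambda$.

\smallskip
\emph{Part 3. There are no remote competitors.}
We need only consider those $n$ for which $V\le C\Lambda$. Along them $\Lambda\to\infty$ and $\kappa\to\infty$.

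Let $v_1\ge v_2\ge\cdots$ be the eigenvalues of $\sum_{k<l}\pi_k\pi_l(\mb c_k-\mb c_l)(\mb c_k-\mb c_l)^\top$, padded with zeros. By Lemma~\ref{proj}(a), w.h.p.\ the squared singular values of $\mb M$ are $\{1+o(1)\}mv_j$. Suppose $v_2<c_1\Delta^2$. The component of $\mb c_k-\mb c_l$ orthogonal to the leading eigenvector has squared length at most $Kv_2/(\pi_k\pi_l)\le Cc_1\Delta^2$. The projections of the intercepts on that eigenvector are therefore at least $(1-Cc_1)^{1/2}\Delta$ apart. Ordering them gives $v_1\ge(1-Cc_1)v\Delta^2$. Fix $c_1$ so small that this is at least $(1+\epsilon/2)v\De^2$. By Lemma~\ref{spec}(b), \eqref{solve} and \eqref{snr}, w.h.p.
\begin{equation}\label{alpha}
\alpha_1^2\ge(1+\epsilon/3)m\Lambda\quad\text{if }v_2<c_1\Delta^2,\qquad
\alpha_1^2\ge\alpha_2^2\ge cm\Lambda\quad\text{otherwise}.
\end{equation}

Fix a remote $z'$, and let $\mb Z,\mb Z'$ be orthonormal bases of $\cM(z),\cM(z')$. The mutual information between $z$ and $z'$ is at most $\delta_n\cH$. Pinsker's inequality and $|n_{ka}-\pi_kn_a'|\le n_a'$ give
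\[
\|\mb Z^\top\mb Z'\|_F^2=\sum_{k,a}\frac{(n_{ka}-\pi_kn_a')^2}{n_kn_a'}\le\sum_{k,a}\frac{|n_{ka}-\pi_kn_a'|}{n_k}=o(1).
\]
Thus $(\mb Z,\mb Z')$ is an orthonormal frame multiplied on the right by $\mb I+o(1)$. By Lemma~\ref{proj}(c) and $m/n\to0$, the density of $\mb N^\top(\mb Z,\mb Z')$ is at most $e^{o(m)}$ times that of a matrix with independent centered Gaussian entries of common variance $\{1+o(1)\}/n$.

The matrix $\tY$ is a function of $(\mb N^\top\mb Z,\tE)$. Under the Gaussian law just described, $S(z')$ is therefore uniformly distributed and independent of $\tY$. Feasibility requires $\dist\{\mb u_j,S(z')\}\le\rho/\alpha_j$. By Lemma~\ref{proj}(d), the probability that $z'$ is feasible and \eqref{alpha} holds is at most
\[
e^{o(m)}\{(1+\epsilon/4)\Lambda\}^{-(m-\bar K)/2}\qquad\text{or}\qquad e^{o(m)}(C/\Lambda)^{m-\bar K}
\]
in the two cases. At most $(n+1)^{\bar K}e^{n\cH}=e^{o(m)}\Lambda^{m/2}$ labelings have $\cH(z')\le\cH$. Since $\ln\Lambda=o(m)$ and $\Lambda\to\infty$, the union bound tends to zero in both cases.

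\smallskip
\emph{Part 4. Exact recovery.}
We now know that w.h.p.\ $\tilde z$ satisfies \eqref{close}. Let $a(k)$ be its most frequent label in subgroup $k$. The entropy of a distribution is at least one minus its largest mass, so
\[
\#\{i:\tilde z_i\ne a(z_i)\}\le n\cH(\tilde z\mid z)\le Cn\ln V/V=o(h_0).
\]
The last step uses $\kappa\le C\ln V$ and $\ln\ln n\le\ln V$. The labels $a(k)$ are distinct, since otherwise $\eta\ge c_0-o(1)$. Rename them so that $a(k)=k$. As $h_0=o(n)$, we obtain that $\widehat K=K$, that $z$ is a candidate, and that every candidate belongs to the nonrandom set
\[
\mathcal N=\big\{z'\in\{1,\dots,K\}^n:\ h(z')\le2h_0\big\},\qquad h(z')=\#\{i:z_i'\ne z_i\}.
\]
We have $\ln|\mathcal N|\le2h_0\ln\{enK/(2h_0)\}=o(m)$. By Lemma~\ref{proj}(a), w.h.p.
\begin{equation}\label{rip}
\kappa\|\mb N^\top\mb x\|^2=\{1+o(1)\}\|\mb x\|^2\quad\text{for all }\mb x\in\cM(z)+\cM(z'),\ z'\in\mathcal N.
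\end{equation}

Let $z'\in\mathcal N$ have $h=h(z')\ge1$, and put $F=F(z')=\|(\mb W-\mb W_{z'})\mb C\|_F^2\ge h\Delta^2$. Since $h=o(n)$, we have $w_{kl}\ge\{1-o(1)\}(n_{kl}+n_{lk})$ and $\sum_{k<l}w_{kl}=\{1+o(1)\}h$. On \eqref{rip},
\[
\kappa\dist^2\{\mb N^\top\mb x,S(z')\}=\{1+o(1)\}\dist^2\{\mb x,\cM(z')\},\qquad \mb x\in\cM(z).
\]
Apply this and \eqref{lap} to the centered columns of $\mb W\mb C$, and to an orthonormal basis of $\cM(z)$. With $\varsigma_j$ the sines of the principal angles between $S$ and $S(z')$, we get
\begin{gather*}
\|(\mb I-\mb P_{S(z')})\mb M\|_F^2\ge\{1-o(1)\}F/\kappa,\\
\sum_j\varsigma_j^2=\{1+o(1)\}\sum_{k<l}w_{kl}(n_k^{-1}+n_l^{-1})\le\{1+o(1)\}\omega h/n=o(1).
\end{gather*}
Put $G=\RSS(z)-\RSS(z')$. On \eqref{rip}, Lemma~\ref{chern} gives, for $0<\tau\le1/2$,
\begin{equation}\label{mgf}
\ln\mathbb E(e^{\tau G/2}\mid\mb N)\le-\{1-o(1)\}\frac{\tau(1-\tau)F}{2\kappa}+\{1+o(1)\}\frac{\tau^2q\omega h}{2n}.
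\end{equation}
Take $\tau=\Delta^2/\{2(\Delta^2+\omega q/m)\}$. By \eqref{solve}, the right side is at most
\[
-\{1-o(1)\}\frac{h\,\omega\Psi(\Delta^2/\omega)}{8\kappa}\le-(1+\epsilon/2)h\ln n.
\]
At most $(nK)^h$ labelings are at distance $h$ from $z$. Markov's inequality and a union bound show that w.h.p.\ $G<0$ for all $z'\in\mathcal N\setminus\{z\}$. Hence $\hat z=z$, and Step 3 returns the oracle estimator.

\smallskip
\emph{Part 5. Local minimality.}
The only fact about the separation used here is $b_n^2/\kappa\to\infty$. Put $\tX=(\mb I-\mb P_{\mb W})\mb X$, which has full column rank almost surely. Then $\tX\hB^{or}$ is the best rank-$r$ approximation of $\mb P_{\tX}\mb Y=\tX\mb B+\mb P_{\tX}\mb E$, and is almost surely unique. Also $\hA^{or}=\mb W\hC$, where $\hC$ consists of the subgroup means of $\mb Y-\mb X\hB^{or}$. The Eckart--Young theorem gives $\|\tX(\hB^{or}-\mb B)\|\le2\|\mb E\|$. The residual matrix
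\[
\mb R=(\mb I-\mb P_{\mb W})\mb E-\tX(\hB^{or}-\mb B)
\]
thus has norm $O_P(\sqrt n+\sqrt q)$. We claim that w.h.p.
\begin{equation}\label{loc}
2\|\mb R\|/\min_kn_k<\lambda,\qquad \min_{k\ne l}\|\hat{\mb c}_k-\hat{\mb c}_l\|>\gamma\lambda.
\end{equation}
The first inequality is now immediate. For the second, given $\mb X$ and $(\mb I-\mb P_{\mb W})\mb E$, the vector $\hat{\mb c}_k-\hat{\mb c}_l$ is Gaussian with covariance $(n_k^{-1}+n_l^{-1})\mb I_q$. If $q\ge n$, its norm is w.h.p.\ at least $c\sqrt{q/n}\gg\lambda$, whatever its mean. If $q<n$, then $\lambda\to0$. By \eqref{rip}, the smallest angle between $\col(\mb X)$ and $\cM(z)$ has sine $\{1+o(1)\}\kappa^{-1/2}$. Hence $\|\mb X(\hB^{or}-\mb B)\|=O_P(\sqrt{\kappa n})$ and $\|\hat{\mb c}_k-\mb c_k\|=O_P(\sqrt\kappa)=o_P(b_n)$. This proves \eqref{loc}.

We finish with the averaging argument of \citet{MH}. Let $(\mb A,\mb B')$ be close to the oracle estimator, with $\rank(\mb B')\le r$, and put $\mb A^0=\mb P_{\mb W}\mb A$. The penalty is constant beyond $\gamma\lambda$, so all between-group penalties are constant near the oracle. Hence $Q(\mb A^0,\mb B')\ge Q(\hA^{or},\hB^{or})$. Let $\mb r_i$ be the rows of $\mb Y-\mb A^0-\mb X\mb B'$. Convexity of the loss gives
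\[
Q(\mb A,\mb B')-Q(\mb A^0,\mb B')\ge\sum_k\ \sum_{i<j:\,z_i=z_j=k}\left\{p_\gamma(\|\mb a_i-\mb a_j\|,\lambda)-\frac{\langle\mb r_i-\mb r_j,\mb a_i-\mb a_j\rangle}{n_k}\right\}.
\]
As the neighborhood shrinks, the $\mb r_i$ tend to the rows of $\mb R$. Since $p_\gamma(t,\lambda)/t\to\lambda$ as $t\downarrow0$, every summand is eventually nonnegative by \eqref{loc}. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t2}.}
The conditional Gaussian law in Part 5 shows that the oracle intercepts are almost surely distinct. So the oracle estimator determines the partition. Given the partition, the labels can be guessed with probability $1/K!$. It therefore suffices to find priors, concentrated w.h.p.\ on admissible parameters, under which the Bayes probability of recovering $z$ tends to zero.

Put $\Delta_1^2=(1-\epsilon/2)\Delta_*^2$. By passing to subsequences, we may assume that the same term attains the maximum in $\Delta_*$ for all $n$, and that one of the following holds. Here $\mb e_i$ denotes a coordinate vector.
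\begin{itemize}
\item Case I: $q=o(n\ln n)$. Put $\bs\theta=\mb e_1\in\mathbb R^q$.
\item Case II: $q\ge cn\ln n$. Draw $\bs\theta\sim N(\mb 0,\mb I_q/q)$, as in \citet{Nd}. Then $\|\bs\theta\|\to1$ in probability.
\end{itemize}
Our priors have $\mb W\mb C=\mb A_0+\Delta_1\mb a\bs\theta^\top$, where $\mb A_0$ is known and $\mb a=\mb a(z)\perp\mb 1$. Choose
\[
\mb B_0=-\Delta_1(\mb X^\top\mb X)^{-1}\mb X^\top\mb a\bs\theta^\top,
\]
which has rank at most one. Then $\mb Y-\mb A_0=\Delta_1\mb N\mb N^\top\mb a\bs\theta^\top+\mb E$. Given $\mb X$, a sufficient statistic is
\begin{equation}\label{red}
\mb N^\top(\mb Y-\mb A_0)=\mb s\bs\theta^\top+\tE,\qquad \mb s=\Delta_1\mb N^\top\mb a.
\end{equation}
In Case I only its first column $\mb y=\mb s+\bs\xi$, with $\bs\xi\sim N(\mb 0,\mb I_m)$, is informative. In Case II we use the notation $L,\mb f,J,\bs\xi$ of Lemma~\ref{lik}, and apply that lemma conditionally on $(\mb N,z)$.

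\smallskip
\emph{Part 1. The case $\Delta_*=\De$.}
Let $z$ be uniform on the set $\mathcal Z$ of labelings with the given sizes, so that $|\mathcal Z|=\Lambda^{m/2}e^{-o(m)}$. Let $t$ attain the minimum defining $v$. Put $\mb A_0=\mb 0$ and $a_i=t_{z_i}-\sum_k\pi_kt_k$. Then $b_n=\Delta_1\|\bs\theta\|$ is admissible w.h.p., and $\|\mb s\|^2=\{1+o_P(1)\}L_0$ with $L_0=mv\Delta_1^2$.

Put $\Lambda_1=\Psi(v\Delta_1^2)\le(1-\epsilon/2)\Lambda$. Since $\De\ge\Dl$, we have $\Lambda_1\to\infty$. Let $f_z$ be the density of the informative data given $(\mb N,z)$, and let $f_0$ be any density that does not depend on $z$. For any estimator $z^\dagger$ and any $\Gamma>0$, disjointness of the decision regions gives the inequality of \citet{VH},
\[
\Pr(z^\dagger=z)\le\Pr(f_z/f_0>\Gamma)+\Gamma/|\mathcal Z|.
\]
With $\Gamma=\{(1-\epsilon/4)\Lambda\}^{m/2}$, it suffices to find $f_0$ such that
\begin{equation}\label{info}
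\ln(f_z/f_0)\le(m/2)\ln\Lambda_1+o_P(m).
\end{equation}

In Case I, $q/m=o(\kappa\ln n)=o(\Delta_1^2)$, so $\Lambda_1\sim v\Delta_1^2$. Let $f_0$ be the $N(\mb 0,\Lambda_1\mb I_m)$ density. Then
\[
\ln(f_z/f_0)=(m/2)\ln\Lambda_1-\|\bs\xi\|^2/2+\|\mb y\|^2/(2\Lambda_1),
\]
and the last two terms sum to $o_P(m)$.

In Case II, $J=\{1+o_P(1)\}m\Lambda_1$. Let $f_0$ be the mixture over signals $\sqrt{L'}\,\mb f'$, with $\mb f'$ uniform on the unit sphere and $L'$ independent and uniform on $[L_0/2,2L_0]$. Restrict the mixing integral to $|L'/L-1|\le(m\Lambda_1)^{-1/2}$ and to
\[
\mb f'=(1-\|\mb w\|^2)^{1/2}\mb f+\mb w,\qquad \mb w\perp\mb f,\quad\|\sqrt J\,\mb w-\bs\xi\|\le\|\bs\xi\|.
\]
On this set $\sqrt J\,\bs\xi^\top\mb w-J\|\mb w\|^2/2\ge0$, and both terms are $O_P(m)$. By Lemma~\ref{lik}, the likelihood there is at least $e^{-o_P(m)}f_z$.

The vectors $\mb w$ fill an $(m-1)$-dimensional ball of radius $\{1+o_P(1)\}\Lambda_1^{-1/2}$. Projection does not increase area, and the volume of the unit $(m-1)$-ball is at least $cm^{-1/2}$ times the area of the unit sphere in $\mathbb R^m$. The restriction on $L'$ has probability at least $c(m\Lambda_1)^{-1/2}$. So the set has mixing probability at least $\Lambda_1^{-m/2}e^{-o_P(m)}$, which proves \eqref{info}.

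\smallskip
\emph{Part 2. The case $\Delta_*=\Dl$.}
Suppose subgroups 1 and 2 attain $\omega$. Fix the members of the other subgroups and give them intercepts $\mb c_k=3k\Delta_1\mb e_1$. These form the nonzero rows of $\mb A_0$. Split the remaining subjects uniformly into groups of sizes $n_1$ and $n_2$. Let $a_i$ equal $n_2/(n_1+n_2)$ on subgroup 1, $-n_1/(n_1+n_2)$ on subgroup 2, and zero elsewhere. The separation is admissible w.h.p., and $\|\mb a\|^2=n/\omega$. The Bayes rule maximizes the likelihood, so it suffices to show that w.h.p.\ some exchange of two labels strictly increases it.

Put $\bs\nu_i=\mb N^\top\mb e_i$. Exchanging $i$ in subgroup 1 with $j$ in subgroup 2 changes $\mb s$ to $\mb s+\Delta_1(\bs\nu_j-\bs\nu_i)$. Apply Lemma~\ref{proj}(a), with $t=m^{-1/4}$, to the spans of $\mb a$ and two centered coordinate vectors. W.h.p., uniformly in $i$ and $j$,
\[
\kappa\bs\nu_i^\top\bs\nu_j=1\{i=j\}+o(1),\qquad
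\sqrt\kappa\,\bs\nu_i^\top\mb s=o(\|\mb s\|),\qquad
\|\mb s\|^2\sim m\Delta_1^2/\omega.
\]
Put $g_i=\sqrt\kappa\,\bs\nu_i^\top\bs\xi$ and $D^2=\omega\Psi(\Delta_1^2/\omega)/\kappa$. By \eqref{solve}, $c\ln n\le D^2\le(1-\epsilon/2)8\ln n$. The log likelihood ratio of the exchange is, uniformly in $i$ and $j$,
\begin{equation}\label{swap}
\{1+o_P(1)\}D(g_j-g_i)-\{1+o_P(1)\}D^2.
\end{equation}
In Case I this is the Gaussian shift formula, because $D^2\sim\Delta_1^2/\kappa$. In Case II it follows from Lemma~\ref{lik}, because $J\sim nD^2/\omega$, $L'/L-1=o(n^{-1/2})$, and
\[
\mb w=\{1+o(1)\}\sqrt{\kappa\omega/n}\,(\mb I-\mb f\mb f^\top)(\bs\nu_j-\bs\nu_i).
\]
Given $(\mb N,z)$, the $g_i$ are centered and jointly Gaussian, with variances $1+o(1)$ and covariances $o(1)$. Compare them with an equicorrelated family by Slepian's inequality. Both $\max_{z_j=2}g_j$ and $\max_{z_i=1}(-g_i)$ are then at least $\{1-o_P(1)\}\sqrt{2\ln n}$. So the maximum of \eqref{swap} is positive w.h.p.

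\smallskip
\emph{Part 3. Nonrandom coefficients.}
Suppose the rows of $\mb B_0=\mb B_0(\mb X,z)$ lie in a known subspace $\cV$. In Case I this holds with $\cV$ the span of $\mb e_1$. Let $\mb G$ be an independent $p\times q$ standard Gaussian matrix. For fixed $n$, the total variation distance between the laws of $(z,\mb X,t\mb G\mb P_\cV)$ and $(z,\mb X,t\mb G\mb P_\cV+\mb B_0)$ tends to zero as $t\to\infty$. Choose $t$ so that it is below $1/n$. Under the second law, revealing $\mb G$ reduces the problem to $\mb B=\mb B_0$. The Bayes success probability under the first law therefore also tends to zero. Under that law $\mb B$ is independent of $\mb X$, so the bound holds for some nonrandom $\mb B$ with rows in $\cV$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t3}.}
(a) The labelings are unchanged by a common shift of the intercepts, so assume $\mb 1^\top\mb W\mb C=\mb 0$. Now $\kappa\to1/(1-\vartheta)$, $\Lambda$ is bounded, and \eqref{snr} holds with $\Delta^2=8\ln n$. Parts 1 and 2 of the proof of Theorem~\ref{t1} apply. Part 3 is not needed, because $V/\Lambda\to\infty$. As in Part 4, w.h.p.\ $\widehat K=K$, $z$ is a candidate, all candidates lie in $\mathcal N$, and \eqref{rip} holds. Since $q=o(n)$, \eqref{mgf} with $\tau=1/2$ gives
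\begin{equation}\label{mgf1}
\mathbb E(e^{G/4}\mid\mb N)\le\exp[-\{1-\vartheta-o(1)\}F/8].
\end{equation}

\emph{The intercepts.} For a small constant $c>0$, the right side of \eqref{mgf1} is at most $e^{-2cF}$. Also $\sum_{z'}e^{-cF(z')}\le(1+Kn^{-8c})^n$. A union bound over the $z'$ with $F(z')>n^{1-c}$ shows that $F(\hat z)\le n^{1-c}$ w.h.p. Since $\ln|\mathcal N|=o(n)$ and $q=o(n)$, chi-square tail bounds give $\max_{z'\in\mathcal N}\|\mb P_{S(z')}\tE\|_F^2=o_P(n)$. By \eqref{rip},
\[
\|\bar{\mb A}-\mb W\mb C\|_F^2\le C\|\mb P_{S(\hat z)}\tY-\mb M\|_F^2\le CF(\hat z)+C\|\mb P_{S(\hat z)}\tE\|_F^2=o_P(n).
\]
Most members of each subgroup are labeled correctly, so $\|\bar{\mb C}-\mb C\|_F=o_P(1)$.

\emph{The covariance.} Put $\bs\Xi=\mb O^\top(\mb X\mb B+\mb E)$, with row blocks $\bs\Xi_1$ and $\bs\Xi_2$. By rotational invariance, $(\mb N,\mb O)$ is a Haar basis of $\mb 1^\perp$, and $\bs\Xi$ is independent of $(\mb N,\mb O,\tE)$. The law of $\bs\Xi$ is invariant under left multiplication by orthogonal matrices. Let $\bs\Sigma=\mb I+(n/p)\mb B^\top\bs\Sigma_X\mb B$, so that
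\[
\mb I-\mb P_\cV\preceq\bs\Sigma^{-1}\preceq\mb I.
\]
Write $\mb U\approx\mb U'$ if $\{1-o_P(1)\}\mb U'\preceq\mb U\preceq\{1+o_P(1)\}\mb U'$. As $q=o(n)$, we have $\mb B^\top\mb X^\top\mb X\mb B\approx n\mb B^\top\bs\Sigma_X\mb B$ and $\mb E^\top\mb P_{\mb X}\mb E\approx p\mb I$. The cross term satisfies $\|\bs\Sigma^{-1/2}\mb B^\top\mb X^\top\mb E\|=O_P(\sqrt{pq})$. Thus $\bs\Xi^\top\bs\Xi\approx p\bs\Sigma$.

The matrix $\bs\Xi(\bs\Xi^\top\bs\Xi)^{-1/2}$ is a Haar frame and $q=o(p_1)$, so $\bs\Xi_j^\top\bs\Xi_j\approx p_j\bs\Sigma$ for $j=1,2$. Given $(\mb N,\tE)$, the mean of $\|\mb O_1^\top(\mb W\mb C-\bar{\mb A})\|_F^2$ is at most $(p_1/p)\|\mb W\mb C-\bar{\mb A}\|_F^2=o_P(p_1)$. Hence $\hS\approx\bs\Sigma$.

\emph{The comparison.} Apply Lemma~\ref{proj}(a) to $\mb O_2$. W.h.p., \eqref{rip} holds with $(\mb O_2,1/\vartheta)$ in place of $(\mb N,\kappa)$. Taking $t=C\sqrt{\ln n/n}$ in that lemma, w.h.p.\ all entries of $\mb O_2\mb O_2^\top\mb W$ are $O(\sqrt{\ln n})$. Let $\mathcal E$ be the intersection of all the events above, with deterministic $o(1)$ terms chosen so that $\Pr(\mathcal E)\to1$. It is determined by $\mathcal F=(\mb N,\mb O,\tE,\bs\Xi_1,\bs\Xi_2^\top\bs\Xi_2)$.

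For $z'\in\mathcal N\setminus\{z\}$, put
\[
\bs\Gamma=\mb O_2^\top(\mb W-\mb W_{z'})\bar{\mb C}\hS^{-1/2},\qquad F_\perp=\|(\mb W-\mb W_{z'})\mb C(\mb I-\mb P_\cV)\|_F^2.
\]
Then
\[
R(z')-R(z)=\|\bs\Gamma\|_F^2+2\langle\bs\Gamma,\bs\Xi_2\hS^{-1/2}\rangle+2\langle\bs\Gamma,\mb O_2^\top\mb W(\mb C-\bar{\mb C})\hS^{-1/2}\rangle.
\]
Centering changes the norm of a vector with $o(n)$ nonzero entries by a factor $1+o(1)$. On $\mathcal E$ we therefore have $\vartheta F_\perp-o(F)\le\|\bs\Gamma\|_F^2\le CF$. In the last inner product, each mislabeled subject contributes $o(\sqrt{\ln n}\,\|\mb c_{z_i}-\mb c_{z_i'}\|)$. Since $b_n^2\ge8\ln n$, the total is $o(F)$.

Given $\mathcal F$, we have $\bs\Xi_2=\mb U(\bs\Xi_2^\top\bs\Xi_2)^{1/2}$ with $\mb U$ a Haar frame. Represent $\mb U$ as the polar factor of a $p_2\times q$ standard Gaussian matrix $\mb G$. Then $\mathbb E(\mb G\mid\mb U)=a\mb U$ with $a=\{1+o(1)\}\sqrt{p_2}$. Jensen's inequality gives $\mathbb Ee^{\langle\bs\Gamma',\mb U\rangle}\le\exp\{\|\bs\Gamma'\|_F^2/(2a^2)\}$ for every fixed $\bs\Gamma'$. On $\mathcal E$, it follows that
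\[
\ln\mathbb E\big[e^{-\{R(z')-R(z)\}/4}\mid\mathcal F\big]\le-\frac{\|\bs\Gamma\|_F^2}4+\frac{\|\bs\Gamma\|_F^2}8+o(F)\le-\frac{\vartheta F_\perp}8+o(F).
\]
The variable $G$ is a function of $\mathcal F$. By \eqref{mgf1}, the probability that $\mathcal E$ holds and $z'$ does at least as well as $z$ in \eqref{refined} is at most
\[
\exp[-\{(1-\vartheta)F+\vartheta F_\perp-o(F)\}/8]\le\exp[-\{1-o(1)\}hD_n^2/8]\le n^{-(1+\epsilon/2)h}.
\]
A union bound gives $\check z=z$ w.h.p. Part 5 of the proof of Theorem~\ref{t1} gives local minimality.

\smallskip
(b) Suppose subgroups 1 and 2 attain $D_n$, and put $\mb d=\mb c_1-\mb c_2$. Use the prior on $z$ from Part 2 of the proof of Theorem~\ref{t2}. By Part 3 of that proof, we may take $\mb B=-(\mb X^\top\mb X)^{-1}\mb X^\top\mb W\mb C\mb P_\cV$. The mean of $\mb Y$ is then $\mb W\mb C-\mb P_{\mb X}\mb W\mb C\mb P_\cV$. An exchange of $i$ and $j$ changes it by $\mb G_j-\mb G_i$, where
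\[
\mb G_i=\mb e_i\mb d^\top-\mb P_{\mb X}\mb e_i\mb d^\top\mb P_\cV.
\]
By Lemma~\ref{proj}(a) and $\|\mb d\|^2\le D_n^2/(1-\vartheta)$, w.h.p., uniformly in $i$ and $j$,
\[
\langle\mb G_i,\mb G_j\rangle=1\{i=j\}\|\mb d\|^2-(\mb P_{\mb X})_{ij}\|\mb P_\cV\mb d\|^2=D_n^2[1\{i=j\}+o(1)].
\]
Thus \eqref{swap} holds with $D=D_n$ and $g_i=\langle\mb G_i,\mb E\rangle/D_n$. The argument following \eqref{swap} completes the proof. \hfill$\square$

\section*{Appendix B: Lemmas and their proofs}

\begin{lemma}\label{proj}
Let $\mb N$ be an $n\times m$ Haar frame in $\mb 1^\perp$, with $m$ large in terms of $\bar K$, and let $\kappa=n/m$. Let $\mb Z$ be a fixed $n\times d$ orthonormal frame in $\mb 1^\perp$, with $d\le2\bar K$.
\begin{enumerate}
\item[(a)] For $0<t<1$, $\Pr(\|\kappa\mb Z^\top\mb N\mb N^\top\mb Z-\mb I\|>t)\le Ce^{-cmt^2}$.
\item[(b)] For $t>0$, $\Pr\{\sqrt\kappa\,s_{\min}(\mb N^\top\mb Z)\le t\}\le(Ct)^{m-2\bar K}$, where $s_{\min}$ is the least singular value.
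\item[(c)] If $n_*=n-m-d-2\ge0$, the density of $\mb N^\top\mb Z$ at $\mb F$ is at most $(n/2\pi)^{md/2}\exp(-n_*\|\mb F\|_F^2/2)$.
\item[(d)] Let $S'$ be a uniform subspace of $\mathbb R^m$ of dimension $d'<\bar K$, and let $\mb u_1,\mb u_2$ be fixed and orthonormal. For $0<t\le1/2$,
\[
\Pr\{\dist(\mb u_1,S')\le t\}\le m^{\bar K}t^{m-\bar K},\qquad \Pr\Big\{\max_{j=1,2}\dist(\mb u_j,S')\le t\Big\}\le(Ct)^{2(m-\bar K)}.
\]
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
For $d=1$, part (a) is the concentration inequality for a random projection \citep[Lemma 5.3.2]{Ve}. A $1/4$-net of the unit sphere of $\mathbb R^d$ gives the general case.

The matrix $\mb N^\top\mb Z$ is distributed as the first $m$ rows of $\mb G(\mb G^\top\mb G)^{-1/2}$, where $\mb G$ is $(n-1)\times d$ standard Gaussian. This frame is independent of the event $\|\mb G\|\le2\sqrt n$, which has probability at least $1/2$. The probability in (b) is therefore at most $2\Pr\{s_{\min}(\mb G_1)\le2t\sqrt m\}$, where $\mb G_1$ is $m\times d$ standard Gaussian. Now use
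\[
\Pr\{s_{\min}(\mb G_1)\le x\}\le\{ex\sqrt m/(m-d+1)\}^{m-d+1},\qquad d\ge2,
\]
from \citet[Proposition A.3]{HMT}. If $d=1$, first append a column to $\mb G_1$.

The density in (c) is
\[
\pi^{-md/2}\prod_{j=1}^d\frac{\Gamma\{(n-j)/2\}}{\Gamma\{(n-m-j)/2\}}\ \det(\mb I-\mb F^\top\mb F)^{n_*/2},\qquad\|\mb F\|<1;
\]
see \citet[Chapter 7]{Ea}. Each ratio is at most $(n/2)^{m/2}$, and the determinant is at most $\exp(-\|\mb F\|_F^2)$.

Part (d) is trivial if $d'=0$. Otherwise $\dist^2(\mb u_1,S')$ has the $\mathrm{Beta}\{(m-d')/2,d'/2\}$ law, and integrating its density over $[0,t^2]$ gives the first bound. For the second, fix $S'$ and let $(\mb u_1,\mb u_2)$ be the polar factor of an $m\times2$ Gaussian matrix. As in (b), the probability is at most $2\Pr(\chi^2_{2(m-d')}\le8t^2m)$. Finally, $\Pr(\chi_k^2\le x)\le(ex/k)^{k/2}$. \hfill$\square$

\begin{lemma}\label{spec}
Assume Conditions~\ref{c2}--\ref{c4} with $\sigma=1$. Let $S=S(z)$, and let $x_n>0$ be nonrandom with $\Psi(x_n)\to\infty$. The following hold w.h.p.
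\begin{enumerate}
\item[(a)] The labeling $z$ is feasible, and $\alpha_j=0$ for $j\ge K$.
\item[(b)] Every unit vector $\mb f\in S$ with $\|\mb M^\top\mb f\|^2\ge mx_n$ satisfies $\sum_j\alpha_j^2(\mb u_j^\top\mb f)^2\ge\{1-o(1)\}m\Psi(x_n)$. If the $j$th singular value of $\mb M$ is at least $\sqrt{mx_n}$, then $\alpha_j^2\ge\{1-o(1)\}m\Psi(x_n)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.}
Condition on $\mb N$. Put $\nu=(\sqrt q+2\sqrt m)^2$ and $\mb E_\perp=(\mb I-\mb P_S)\tY=(\mb I-\mb P_S)\tE$. W.h.p.\ $\|\tE\|^2\le\nu$. Since $\rank(\mb M)<K$, this gives $\mu_K\le\nu$.

Let $(\mu,\mb u)$ be an eigenpair of $\mb T$ with $\mu>\nu$. Write $\mb u=\mb u_\parallel+\mb u_\perp$ with $\mb u_\parallel=\mb P_S\mb u$. Projecting the eigenvalue equation on $S^\perp$ gives
\[
(\mu\mb I-\mb E_\perp\mb E_\perp^\top)\mb u_\perp=\mb E_\perp\tY^\top\mb u_\parallel.
\]
Taking the inner product with $\mb u_\perp$ shows that $\mb u_\perp^\top\mb T\mb u_\parallel\ge0$. Hence
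\[
\|\tY^\top\mb u_\parallel\|^2=\mu\|\mb u_\parallel\|^2-\mb u_\perp^\top\mb T\mb u_\parallel\le\mu.
\]
The vector $\tY^\top\mb u_\parallel$ lies in the row space of $\mb P_S\tY$, which has dimension below $K$ and is independent of $\mb E_\perp$. W.h.p.\ the norm of $\mb E_\perp$ on that space is at most $\rho$. Thus $(\mu-\nu)\|\mb u_\perp\|\le\rho\sqrt\mu$, which proves (a).

For (b), uniformly over unit vectors $\mb f\in S$,
\[
\mb f^\top\mb T\mb f\ge\|\mb M^\top\mb f\|^2-O_P(1)\|\mb M^\top\mb f\|+q-O_P(\sqrt q),
\]
because $S$ and the row space of $\mb M$ have bounded dimension. The assumption $\Psi(x_n)\to\infty$ implies $m+\sqrt{mq}=o(mx_n)$. So $\nu=q+o(mx_n)$, and $\|\mb M^\top\mb f\|^2\ge mx_n$ implies $\mb f^\top\mb T\mb f\ge q+\{1-o(1)\}mx_n$.

The function $g(\mu)=(\mu-\nu)_+^2/\mu$ is convex and nondecreasing, and $\alpha_j^2=g(\mu_j)$. Its value at $q+\{1-o(1)\}mx_n$ is $\{1-o(1)\}m\Psi(x_n)$. The first claim follows from Jensen's inequality, $\sum_jg(\mu_j)(\mb u_j^\top\mb f)^2\ge g(\mb f^\top\mb T\mb f)$. The second follows from the Courant--Fischer formula, applied to the span of the first $j$ left singular vectors of $\mb M$. \hfill$\square$

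\begin{lemma}\label{chern}
Let $S,S'\subset\mathbb R^m$ be subspaces of equal dimension whose principal angles have sines $\varsigma_j$. Let $\tY=\mb M+\tE$, where $\mb M$ is fixed with columns in $S$ and $\tE$ is $m\times q$ standard Gaussian. Put $G=\|\mb P_{S'}\tY\|_F^2-\|\mb P_S\tY\|_F^2$. For $0<\tau<1$,
\[
\mathbb Ee^{\tau G/2}\le\exp\{-\tau(1-\tau)\|(\mb I-\mb P_{S'})\mb M\|_F^2/2\}\prod_j(1-\tau^2\varsigma_j^2)^{-q/2}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $\mb Q=\mb P_S-\mb P_{S'}$. A column with mean $\bs\mu\in S$ contributes the factor
\[
\det(\mb I+\tau\mb Q)^{-1/2}\exp\{-\tau\bs\mu^\top\mb Q(\mb I+\tau\mb Q)^{-1}\bs\mu/2\}.
\]
The pairs of principal vectors with $\varsigma_j>0$ span mutually orthogonal planes, and $\mb Q$ vanishes on their orthogonal complement. On plane $j$, $\mb Q$ has eigenvalues $\pm\varsigma_j$, so $\mb Q(\mb I+\tau\mb Q)^{-1}=(\mb Q-\tau\varsigma_j^2\mb I)/(1-\tau^2\varsigma_j^2)$ there. The principal vector $\mb f_j\in S$ satisfies $\mb f_j^\top\mb Q\mb f_j=\varsigma_j^2$. The determinant is therefore $\prod_j(1-\tau^2\varsigma_j^2)$, and
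\[
\bs\mu^\top\mb Q(\mb I+\tau\mb Q)^{-1}\bs\mu=\sum_j\frac{(1-\tau)\varsigma_j^2(\mb f_j^\top\bs\mu)^2}{1-\tau^2\varsigma_j^2}\ge(1-\tau)\|(\mb I-\mb P_{S'})\bs\mu\|^2.
\]
Multiply over the $q$ columns. \hfill$\square$

\begin{lemma}\label{lik}
In \eqref{red}, let $\bs\theta\sim N(\mb 0,\mb I_q/q)$ with $q\ge m\to\infty$, and let $\mb s=\sqrt L\,\mb f$ be fixed with $\|\mb f\|=1$. Let $\ell(L,\mb f)$ be the log likelihood with $\bs\theta$ integrated out. Put $J=L^2/(L+q)$ and suppose $J/m\to\infty$. There is a vector $\bs\xi\sim N(\mb 0,\mb I-\mb f\mb f^\top)$ with the following property. For any sequences $\delta,\delta'\to0$, uniformly over $|L'/L-1|\le\delta$ and over $\mb f'=(1-\|\mb w\|^2)^{1/2}\mb f+\mb w$ with $\mb w\perp\mb f$ and $\|\mb w\|\le\delta'$,
\[
\ell(L',\mb f')-\ell(L,\mb f)=\{1+o_P(1)\}\sqrt J\,\bs\xi^\top\mb w-\{1+o_P(1)\}J\|\mb w\|^2/2+O_P(\delta\sqrt J+\delta^2J).
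\]
\end{lemma}

\noindent\textbf{Proof.}
Write $\tY$ for the matrix in \eqref{red}, and $\mb T=\tY\tY^\top$. The columns of $\tY$ are independent $N(\mb 0,\mb I+\mb s\mb s^\top/q)$. Up to a term free of the parameters,
\[
\ell(L,\mb f)=-\frac q2\ln\Big(1+\frac Lq\Big)+\frac{L}{2(q+L)}\,\mb f^\top\mb T\mb f.
\]
At the true parameter, $\mb f^\top\mb T\mb f=(1+L/q)\chi_q^2$. With $x=(q+L)/(q+L')$,
\[
\ell(L',\mb f)-\ell(L,\mb f)=\frac q2(\ln x+1-x)+\frac{1-x}2(\chi_q^2-q).
\]
This is $O_P(\delta\sqrt J+\delta^2J)$, because $\sqrt q\,|1-x|\le2\delta\sqrt J$.

Put $\bs\xi=(\mb I-\mb f\mb f^\top)\mb T\mb f/(\mb f^\top\mb T\mb f)^{1/2}$. It has the stated law, because $(\mb I-\mb f\mb f^\top)\tY$ is pure noise and is independent of $\tY^\top\mb f$. We have
\[
\mb f'^\top\mb T\mb f'-\mb f^\top\mb T\mb f=2\{(1-\|\mb w\|^2)\,\mb f^\top\mb T\mb f\}^{1/2}\bs\xi^\top\mb w-\|\mb w\|^2\,\mb f^\top\mb T\mb f+\mb w^\top\mb T\mb w.
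\]
Since $L^2\ge Jq\gg mq$, we have $\mb f^\top\mb T\mb f=q+L+o_P(L)$. For the same reason, uniformly in $\mb w$,
\[
\mb w^\top\mb T\mb w=\|\tE^\top\mb w\|^2=\{q+O_P(\sqrt{mq})\}\|\mb w\|^2=\{q+o_P(L)\}\|\mb w\|^2.
\]
Multiplying by $L'/\{2(q+L')\}=\{1+o(1)\}L/\{2(q+L)\}$ gives the two main terms. \hfill$\square$

\end{document}
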